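# A Phase Transition in Data-Driven System Level Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven System Level Synthesis (SLS) builds a controller of horizon $L$ from Hankel matrices of $N$ averaged trajectories. Noise in the data enters the closed loop through a factor $(I+\boldsymbol\Delta)^{-1}$, and existing guarantees require $\|\boldsymbol\Delta\|_2<1$. We determine what the controller achieves beyond this condition, for Gaussian noise, long horizons, and time-invariant parameters that are asymptotically deterministic. One number $s$, proportional to $L/N$, decides the outcome. If $s<1$, the LQG cost per step converges to an explicit determinantal integral, although the closed-loop gain diverges. If $s>1$, the cost per step is $L^{s-1+o(1)}$. For white inputs we then optimize over parameters, and find that the critical number of trajectories is $\sigma^2L\|G^\star\Sigma^{1/2}\|_2^2$. Here $\sigma^2$ is the noise variance, $G^\star$ is the minimum-norm noise-free parameter, and $\Sigma$ is the closed-loop Gramian. The transition also occurs for a convex program that uses only the data.

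---

A controller computed from noisy data is a random object, but it is usually analyzed as if the noise had been chosen by an adversary. One bounds the norm of the error and then applies a small-gain argument. This shows that a certain amount of data is enough. It does not show how much is needed, or what happens with less.

For linear systems, this approach has been developed for estimated state-space models [3], for estimated impulse responses [4, 5, 6], and for distributionally robust design [7]. For a stable state-space design, certainty equivalence attains a faster rate than these arguments give [8]. Statistical lower bounds for data-driven predictive control at a fixed horizon appear in [9].

Our starting point is the work of Xue and Matni [1]. They combine SLS [2] with Willems' fundamental lemma [10], and write closed-loop responses as Hankel matrices of data multiplied by a parameter $G$. Their sample complexity bound requires $N\gtrsim\sigma^2nTL\log(nT)\|G^\star\|_2^2$ trajectories of length $T$, where $n$ is the state dimension.

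Their construction has an unusual feature. The perturbation $\boldsymbol\Delta$ is an explicit linear image of the Gaussian noise, and it is nilpotent. The closed loop is therefore well defined however large $\boldsymbol\Delta$ is, and we can ask: *what does the data-driven controller cost after the small-gain condition has failed?* We know of no earlier work on this question.

**Contributions:** We answer it as $L\to\infty$, for the class of regular parameters in Definition 1.

- We locate a sharp transition, compute the limiting cost below it, and compute the growth exponent above it (Theorem 2).
- For white inputs, we find the necessary and sufficient number of trajectories, including the constant (Theorem 3 and Corollary 1). It is smaller than the requirement in [1] by a factor of order $T\log T$.
- We show that the theory applies to a model-free convex program, in a regime where the robust program of [1] is infeasible (Theorem 4).

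Sharper norm estimates cannot give these results, because $\|(I+\boldsymbol\Delta)^{-1}\|_2$ diverges on both sides of the transition. Even the minimax-optimal $\mathcal H_\infty$ estimates of [4] need order $L\log L$ impulse experiments, whereas our threshold is of order $L$.

The underlying object is the inverse of a random triangular block Toeplitz matrix. Moments of random Toeplitz and triangular Toeplitz matrices were studied in [11, 12], and we use their counting method. Inverses of triangular matrices with independent entries were studied in [13]. We also use the Salem–Zygmund argument for suprema of random polynomials [14], the permutation expansion of Ginibre moments (see [15]), and Stanley's hook-character calculation for products of long cycles [16].

**Paper structure:** Section 1 states the problem. Section 2 recalls the parameterization and defines regular parameters. Section 3 proves the transition, Section 3.1 derives the sample complexity, and Section 3.2 treats the convex program. Section 4 gives examples, and Section 5 discusses the scope of the results.

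**Notation:** For a matrix sequence $f=(f_t)$, padded with zeros if finite, we write

$$f(z)=\sum_t f_tz^t,\qquad \|f\|_{\ell_1}=\sum_t\|f_t\|_2,\qquad \|f\|_\infty=\sup_{|z|=1}\|f(z)\|_2 .$$

For causal $f$, $\mathbf T(f)$ is the lower triangular block Toeplitz matrix with first block column $f_0,\dots,f_{L-1}$. Thus $\mathbf T(fg)=\mathbf T(f)\mathbf T(g)$ and $\|\mathbf T(f)\|_2\le\|f\|_\infty$.

For a signal $v_{[0,T-1]}$, the Hankel matrix $\mathcal H_L(v)$ has blocks $v(t+j)$, with $0\le t<L$ and $0\le j\le T-L$. Its first block row is $\mathcal H_1(v)$. We view $\mathcal H_L(v)G$ as a sequence of $L$ blocks.

The symbol $\oint$ denotes the average over $\omega\in[-\pi,\pi]$, with transfer matrices evaluated at $e^{i\omega}$. Limits are taken as $L\to\infty$, and limits of random quantities are in probability. "With high probability" (w.h.p.) means with probability tending to one. Constants $C,\theta>0$ do not depend on $L$ and may change from line to line.

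## 1 Problem Statement

Consider the system

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad w(t)\overset{\text{iid}}{\sim}\mathcal N(0,\sigma^2I),\tag{1.1}$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. We assume that $(A,B)$ is controllable and that $A$ is Schur stable. Remark 1 covers prestabilized systems.

A causal linear controller of horizon $L$ has system responses $\mathbf\Phi_x,\mathbf\Phi_u$, which map disturbances to states and inputs. For $Q,R\succ0$, its LQG objective in the convention of [1] is

$$J=\left\|\begin{bmatrix}(I_L\otimes Q^{1/2})\mathbf\Phi_x\\ (I_L\otimes R^{1/2})\mathbf\Phi_u\end{bmatrix}\right\|_F.\tag{1.2}$$

The cost per step is $J^2/L$. We write $J^\star$ for the optimal value, and $J_\infty$ for the spectral norm of the same matrix.

To collect data, a deterministic input $u_{[0,T-1]}$ is replayed $N$ times from $x(0)=0$. The averaged state and noise are $\bar x$ and $\bar w$, so that $\bar w(t)\sim\mathcal N(0,\sigma^2I/N)$. From now on $x$ denotes the noise-free response to $u$. The matrices $A,B,Q,R$ are fixed, while $T,N,\sigma,u$ may depend on $L$. Our goal is the value of (1.2) that a controller built from $(\bar x,u)$ achieves on (1.1).

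## 2 Data-Driven System Level Synthesis with Gaussian Noise

### 2.1 The Parameterization

Let $G\in\mathbb R^{(T-L+1)\times n}$ have rows $G_j$, with $G_j=0$ outside $0\le j\le T-L$. Define

$$\delta^G_a=\sum_j\bar w(j+a-1)G_j\quad(1\le a<L),\qquad \Gamma(\bar x)=\{G:\mathcal H_1(\bar x)G=I\}.$$

We use the block-diagonal parameter of [1] with one repeated block, $\hat{\mathcal G}=I_L\otimes\hat G$.

**Theorem 1** ([1, Theorems 3 and 4], [2]). *For $\hat G\in\Gamma(\bar x)$, let*

$$\hat{\mathbf\Phi}_x=\mathbf T(\mathcal H_L(\bar x)\hat G),\qquad \hat{\mathbf\Phi}_u=\mathbf T(\mathcal H_L(u)\hat G),\qquad \boldsymbol\Delta=\mathbf T(\delta^{\hat G}).$$

*On system (1.1), the controller $\hat{\mathcal K}=\hat{\mathbf\Phi}_u\hat{\mathbf\Phi}_x^{-1}$ achieves the responses $\hat{\mathbf\Phi}_x(I+\boldsymbol\Delta)^{-1}$ and $\hat{\mathbf\Phi}_u(I+\boldsymbol\Delta)^{-1}$.*

This is an algebraic consequence of (1.1), and needs no excitation hypothesis. Set

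$$P(z)=\begin{bmatrix}Q^{1/2}(I-zA)^{-1}\\0\end{bmatrix},\qquad V(z)=\begin{bmatrix}zQ^{1/2}(I-zA)^{-1}B\\R^{1/2}\end{bmatrix},$$

and let $\hat\phi=\mathcal H_L(u)\hat G$ and $\hat Y=V\hat\phi$. The achieved input response determines the achieved state response. Hence the objectives $\hat J$ and $\hat J_\infty$ of $\hat{\mathcal K}$ are the Frobenius and spectral norms of

$$\mathbf T(P)+\mathbf T(\hat Y)(I+\boldsymbol\Delta)^{-1}.\tag{2.1}$$

### 2.2 Regular Parameters

For deterministic $G$, define

$$c_L(h)=\frac{\sigma^2L}{N}\sum_jG_j^\top G_{j+h}\qquad(|h|<L).$$

Then $\delta^G$ is centered Gaussian, with

$$\mathbb E\,(\delta^G_a)_{ij}(\delta^G_b)_{i'j'}=\mathbb 1_{i=i'}\,c_L(a-b)_{jj'}/L.\tag{2.2}$$

**Definition 1.** A sequence of parameters $\hat G\in\Gamma(\bar x)$, possibly computed from the data, is *regular* if there are deterministic matrices $G$ and summable sequences $\phi,c$ such that:

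- **(R1)** $\mathcal H_1(x)G\to I$, and $\mathcal H_L(u)G\to\phi$ and $c_L\to c$ in $\ell_1$.
- **(R2)** $\mathcal H_L(u)\hat G\to\phi$ in $\ell_1$, and $\sqrt{\log L}\,\|\delta^{\hat G}-\delta^G\|_\infty\to0$.

We call $\phi$ its *input response*, and we set

$$Y=V\phi,\qquad F(\omega)=\sum_hc(h)e^{-ih\omega}\succeq0,\qquad s=\max_\omega\|F(\omega)\|_2.$$

Condition (R1) fixes the scaling, and (R2) limits how much $\hat G$ adapts to the noise. Sections 3.1 and 3.2 verify both conditions for concrete choices of $\hat G$.

## 3 Sub-optimality Analysis

For Hermitian $F\succeq0$ with $\|F\|_2<1$, define

$$\Psi(F)=\int_0^1\frac{\det(I+(1-t)F)}{\det(I-tF)}\,(I-tF)^{-1}(I+(1-t)F)^{-1}\,dt.$$

When $n=1$, this is $1/(1-F)$.

**Theorem 2.** *Let $\hat G$ be regular.*

*(a) If $s<1$, then*

$$\frac{\hat J^2}{L}\to\oint\|P+Y\|_F^2+\int_0^1\!\oint\operatorname{tr}\big(Y[\Psi(\tau F)-I]Y^*\big)\,d\tau.\tag{3.1}$$

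*(b) If $\phi\neq0$, then for every value of $s$,*

$$\frac{\log\hat J^2}{\log L}\to\max\{1,s\},\qquad \frac{\log\hat J_\infty^2}{\log L}\to s.$$

The first term of (3.1) is the cost with noise-free data, so the second is the exact loss due to noise.

Our strategy is to expand $(I+\boldsymbol\Delta)^{-1}=\sum_k(-\boldsymbol\Delta)^k$ and to bound the $k$-th term on its own circle, of radius

$$r_k=e^{-k/(2L)}.$$

The terms turn out to be asymptotically orthogonal, and their squared norms can be summed in closed form. The lower bounds come from a zero of $\det(I+\delta^{\hat G}(z))$ just inside the unit circle.

Write $\delta=\delta^G$ and $\hat\delta=\delta^{\hat G}$. Lemmas 1–5 use only that $c_L\to c$ in $\ell_1$ and $\sqrt{\log L}\|\hat\delta-\delta\|_\infty\to0$. In particular they apply with $\hat\delta=\delta$. Let

$$\kappa(z,z')=\frac1L\sum_{a=1}^{L-1}(\bar zz')^a,\qquad\kappa(z)=\kappa(z,z),$$

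and note that $\kappa(r_k)\le1/k$.

**Lemma 1.** *The rows of $\delta(z)$ are independent copies of a Gaussian process $d(z)$, and $\mathbb E\|\delta(z)\|_F^2\le C\kappa(z)$. For each fixed $C_1$, uniformly over $1-C_1\log L/L\le|z|,|z'|\le1$,*

$$\mathbb E\,d(z)^*d(z')=\kappa(z,z')F(\arg z)+o\big(\sqrt{\kappa(z)\kappa(z')}\big).$$

*Proof.* By (2.2), the covariance is $\sum_hc_L(h)S_h$, where $S_h=L^{-1}\sum_{a-b=h}\bar z^az'^b$ and $1\le a,b<L$. Cauchy–Schwarz gives $|S_h|\le\sqrt{\kappa(z)\kappa(z')}$, which proves the first bound.

For fixed $h$, we have $S_h=\bar z^h\kappa(z,z')+O(1/L)$. On the annulus, $|z|\to1$ and $\kappa(z)\ge\theta/\log L$. The claim now follows from $c_L\to c$ in $\ell_1$. ∎

Since $\overline{d(z)}=d(\bar z)$, the lemma also gives the pseudo-covariance $\mathbb E\,d(z)^\top d(z')$. We will repeatedly use that a centered Gaussian vector $g$ with $\mathbb E\|g\|^2\le\nu$ satisfies

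$$\mathbb E\exp(\|g\|^2/4\nu)\le2.\tag{3.2}$$

**Lemma 2.** *Fix $\rho>s$. Let $k_0=\lceil e^2\rho\log L\rceil$ and $y_k(\omega)=k\|\hat\delta(r_ke^{i\omega})\|_2^2$. There is an event $\Omega$, holding w.h.p., such that for all integers $1\le k\le k_0$,*

$$\mathbb E\Big[\mathbb 1_\Omega\oint e^{y_k/\rho}\Big]\le C,\qquad \sup_\omega y_k\le\rho\log L\ \text{ on }\Omega.$$

*Moreover $\|\hat\delta\|_\infty\le C\sqrt{\log L}$ on $\Omega$.*

*Proof.* We prove this for any $k_0=O(\log L)$. By the maximum principle, replacing $\hat\delta$ by $\delta$ changes $\sqrt{y_k}$ by $o(1)$, uniformly in $k$ and $\omega$. Since $\rho>s$ is arbitrary, we may assume $\hat\delta=\delta$.

Bernstein's inequality shows that $\sqrt{y_k}$ is Lipschitz with constant $L\sup\sqrt{y_k}$. Integrating over an arc of length $2\eta/L$ around the maximum gives, for $\theta>0$ and $0<\eta<1$,

$$\exp\big(\theta(1-\eta)^2\sup y_k\big)\le\frac{\pi L}{\eta}\oint e^{\theta y_k}.\tag{3.3}$$

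Lemma 1 and (3.2) give $\mathbb Ee^{\theta y_k(\omega)}\le2$ for a small $\theta$. By Markov's inequality and (3.3), w.h.p. $\sup y_k\le C\log L$ for all $k\le k_0$.

Let $\mathcal I$ be the set of frequencies within $\log^2L/L$ of $0$ or $\pm\pi$. A grid of mesh $1/(L\log L)$ in $\mathcal I$ has $O(\log^3L)$ points. By a union bound, w.h.p. $y_k\le C\log\log L$ at every grid point and for every $k\le k_0$. Between grid points $\sqrt{y_k}$ changes by $o(1)$. On these events, $\mathcal I$ contributes $o(1)$ to $\oint e^{y_k/\rho}$.

Now let $\omega\notin\mathcal I$ and $z=r_ke^{i\omega}$. Then

$$|\kappa(\bar z,z)|\le\frac{2}{L|1-z^2|}=O(\log^{-2}L).$$

By Lemma 1, $\sqrt k\,d(z)$ has covariance of norm at most $s+o(1)$ and pseudo-covariance $o(1)$. The $2n^2$ real coordinates of $\sqrt k\,\delta(z)$ therefore have covariance of norm at most $s/2+o(1)$. It follows that

$$\mathbb Ee^{y_k(\omega)/\rho}\le(1-s/\rho-o(1))^{-n^2},$$

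which proves the first claim.

Apply that claim with some $\rho'\in(s,\rho)$. W.h.p. $\oint e^{y_k/\rho'}\le\log^2L$ for all $k\le k_0$, and (3.3) with small $\eta$ gives the second claim. Finally, a polynomial $f$ of degree less than $L$ satisfies $\|f\|_\infty\le r_1^{-L}\sup_{|z|=r_1}\|f(z)\|_2$, and $r_1^{-L}=\sqrt e$. ∎

To evaluate the individual terms, let $\Xi$ be an $n\times n$ matrix of independent standard complex Gaussians. Set

$$X=\Xi F^{1/2},\qquad M_k(F)=\mathbb E\,X^k(X^k)^*.$$

**Lemma 3.** *For real causal summable $U,U'$ of the same size and fixed $k,l\ge0$,*

$$\frac1L\big\langle\mathbf T(U)\boldsymbol\Delta^k,\mathbf T(U')\boldsymbol\Delta^l\big\rangle_F\to\frac{\mathbb 1_{k=l}}{(k+1)!}\oint\operatorname{tr}\big(UM_k(F)U'^*\big).$$

*When $\hat\delta=\delta$, the mean has the same limit, and the variance is at most $C\|U\|_{\ell_1}^2\|U'\|_{\ell_1}^2/L$.*

*Proof.* We have $L^{-1}\|\mathbf T(f)\|_F^2\le\oint\|f\|_F^2$, and all moments of $\delta(e^{i\omega})$ are bounded. Since $\|\hat\delta-\delta\|_\infty\to0$, we may replace $\hat\delta$ by $\delta$. The left side is then

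$$\sum(1-t/L)_+\operatorname{tr}\big(U_p\,\delta_{a_1}\cdots\delta_{a_k}\,\delta_{b_l}^\top\cdots\delta_{b_1}^\top\,U_q'^\top\big),$$

summed over all indices with $t=p+\sum a_i=q+\sum b_j$.

Expand the mean by Wick's formula. By (2.2), each pair contributes $1/L$ times an entry of $c_L(h)$, where $h$ is the difference of the paired time indices. The weights are summable over $p$, $q$ and these differences, and they converge in $\ell_1$. We may therefore fix $p$, $q$ and the differences. One free time index per pair remains, subject to one linear equation.

If some pair joins two $a$'s or two $b$'s, the equation determines its index, and the contribution is $O(1/L)$. Otherwise $k=l$, and each $a_i$ is paired with some $b_j=a_i-h_i$. The equation becomes $p-q+\sum h_i=0$, and the normalized sum over the free indices tends to

$$\int_{[0,1]^k}\Big(1-\sum\tau_i\Big)_+d\tau=\frac1{(k+1)!}.$$

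The surviving terms are those of the Wick expansion of $\oint\operatorname{tr}(UM_k(F)U'^*)$. Indeed,

$$\mathbb EX_{ij}\bar X_{i'j'}=\mathbb 1_{i=i'}\sum_hc(h)_{jj'}e^{ih\omega},$$

and averaging over $\omega$ imposes the same equation.

The variance is a sum over pairings of two copies in which some pair links the copies. The index of that pair is determined by the equation of the first copy, so each such pairing contributes $O(1/L)$. ∎

**Lemma 4.** *If $F\succeq0$ and $\|F\|_2<1$, then $\sum_{k\ge0}M_k(F)/k!=\Psi(F)$.*

*Proof.* Let $\gamma$ be the cycle $a\mapsto a+1$ on $\mathbb Z/(k+1)$, and let $H$ be any matrix. Wick's formula gives

$$\operatorname{tr}(HM_k(F))=\sum_{\pi:\,\pi(0)=0}\ \sum_{i_0,\dots,i_k}H_{i_{\tau(0)}i_0}\prod_{a=1}^kF_{i_{\tau(a)}i_a},\qquad\tau=\gamma^{-1}\pi^{-1}\gamma\pi.$$

Here $\pi$ pairs the $a$-th factor of $X^k$ with the $\pi(a)$-th factor of its complex conjugate. As $\pi$ varies, $\beta=\pi^{-1}\gamma\pi$ runs once through all $(k+1)$-cycles.

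Let $p_\tau(F)$ be the product of $\operatorname{tr}F^{j}$ over the cycle lengths $j$ of $\tau$, and let $f_k=\sum_\beta p_{\gamma^{-1}\beta}$. Conjugation by $\gamma$ permutes the terms of this sum, so all $k+1$ positions for $H$ give the same value. Thus the derivative of $f_k$ at $F$ in direction $H$ is $(k+1)\operatorname{tr}(HM_k(F))$.

We evaluate $f_k$ as in [16], using three facts from [17, Chapter I].

- In terms of irreducible characters and Schur functions, $p_\tau=\sum_\mu\chi^\mu(\tau)\mathsf s_\mu$.
- The value $\chi^\mu(\gamma)$ is zero unless $\mu$ is a hook $(a|b)=(a+1,1^b)$ with $a+b=k$. In that case it is $(-1)^b$, and $\chi^\mu(1)=\binom ka$.
- The hook functions satisfy $1+(t+t')\sum_{a,b\ge0}\mathsf s_{(a|b)}(F)t^at'^b=\det(I+t'F)/\det(I-tF)$.

In representation $\mu$, the sum of all $(k+1)$-cycles acts as the scalar $k!\chi^\mu(\gamma)/\chi^\mu(1)$. Hence $f_k=\sum_{a+b=k}a!\,b!\,\mathsf s_{(a|b)}$. Since $a!\,b!/(k+1)!=\int_0^1t^a(1-t)^b\,dt$, we get

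$$\sum_{k\ge0}\frac{f_k(F)}{(k+1)!}=\int_0^1\frac{\det(I+(1-t)F)}{\det(I-tF)}\,dt-1.$$

The right side is holomorphic on the ball $\|F\|_2<1$, and the left side is its expansion in homogeneous polynomials. We may therefore differentiate term by term. The result follows from

$$(1-t)(I+(1-t)F)^{-1}+t(I-tF)^{-1}=(I-tF)^{-1}(I+(1-t)F)^{-1}.\qquad∎$$

The last lemma produces an unstable closed-loop mode.

**Lemma 5.** *Let $\omega_0\in(0,\pi)$, and let $v\in\mathbb C^n$ be a unit vector with $\lambda:=v^*F(\omega_0)v>\rho>0$. For each $\eta>0$, w.h.p. there are a point $z_0$ and a unit vector $v_0$ with*

$$(I+\hat\delta(z_0))v_0=0,\qquad|z_0|^{-2L}\ge L^\rho,\qquad|z_0-e^{i\omega_0}|+\|v_0-v\|\le\eta.$$

*Proof.* Let $k=\rho\log L$. For $1\le j\le L/\log^3L$, set

$$\omega_j=\omega_0+\frac{j\log^2L}{L},\qquad z_j(\zeta)=\exp\Big(i\omega_j-\frac{k\zeta}{2L}\Big),\qquad \xi_j=-\operatorname{Re}\,v^*\delta(z_j(1))v.$$

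Summing geometric series gives

$$k\kappa(z_j(1),z_j(\zeta))\to\frac2{1+\zeta},\qquad k\kappa(\overline{z_j(1)},z_{j'}(\zeta))\to0,$$

and $k\kappa(z_j(1),z_{j'}(1))\to0$ for $j\ne j'$. These limits are uniform in $j,j'$ and in $\zeta$ on compact subsets of $\operatorname{Re}\zeta>0$.

By Lemma 1, the $\xi_j$ have variances $(\lambda+o(1))/(2k)$ and uniformly vanishing correlations. A union bound controls their maximum from above. Slepian's inequality [18], comparing with equicorrelated variables, gives the matching lower bound. Hence

$$\max_j\xi_j\to\beta:=\sqrt{\lambda/\rho}>1.$$

Next, regress on $\xi_j$:

$$\delta(z_j(\zeta))=\xi_j\mu_j(\zeta)+\delta_j^\perp(\zeta).$$

The residual is analytic in $\zeta$ and independent of $\xi_j$. Lemma 1 gives

$$\mu_j(\zeta)=\frac{\mathbb E[\xi_j\delta(z_j(\zeta))]}{\mathbb E\xi_j^2}\to-\frac{2}{1+\zeta}\Pi,\qquad\Pi=\frac{vv^*F(\omega_0)}{\lambda}.$$

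The matrix $\Pi$ has rank one, trace one, and range $\mathbb Cv$.

Let $\mathbb D$ be a closed disc centered at $2\beta-1$ and contained in $\operatorname{Re}\zeta>1$. On a slightly larger circle, $\mathbb E\|\delta_j^\perp\|_F^2\le C/k$. Cauchy's formula, Jensen's inequality and (3.2) then give

$$\mathbb E\exp\big(\theta k\sup_{\mathbb D}\|\delta_j^\perp\|_F^2\big)\le2.$$

By independence, for $\epsilon,\epsilon'\in(0,1)$,

$$\mathbb P\Big[\exists j:\ \xi_j\ge(1-\epsilon')\beta,\ \sup_{\mathbb D}\|\delta_j^\perp\|_F>\epsilon\Big]\le L^{\,1-(1-\epsilon')^2-\theta\rho\epsilon^2+o(1)}.$$

For each $\epsilon$, this tends to zero if $\epsilon'$ is small enough. At the index $j$ maximizing $\xi_j$, we conclude that

$$I+\hat\delta(z_j(\zeta))\to I-\frac{2\beta}{1+\zeta}\Pi\qquad\text{uniformly on }\mathbb D.$$

The limit has determinant $1-2\beta/(1+\zeta)$, which vanishes only at the center of $\mathbb D$. By Rouché's theorem, w.h.p. the left side is singular at some $\zeta\in\mathbb D$.

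Put $z_0=z_j(\zeta)$. Then $|z_0|^{-2L}=e^{k\operatorname{Re}\zeta}\ge L^\rho$ and $z_0\to e^{i\omega_0}$. A unit null vector satisfies $v_0=\frac{2\beta}{1+\zeta}\Pi v_0+o(1)$, so it tends to $v$ after a change of phase. ∎

*Proof of Theorem 2.* For a polynomial $f$ and $0<r\le1$,

$$\|\mathbf T(f)\|_2\le r^{-L}\sup_{|z|=r}\|f(z)\|_2,\qquad\frac1L\|\mathbf T(f)\|_F^2\le r^{-2L}\oint\|f(re^{i\omega})\|_F^2.$$

The first bound follows by conjugating with $\operatorname{diag}(r^t)$, and the second from Parseval's identity. Fix $\rho>s$ and work on the event $\Omega$ of Lemma 2. For $1\le k\le k_0$, the choice $r=r_k$ gives

$$\|\boldsymbol\Delta^k\|_2^2\le\sup_\omega\Big(\frac{ey_k}k\Big)^k,\qquad\frac1L\|\boldsymbol\Delta^k\|_F^2\le n\oint\Big(\frac{ey_k}k\Big)^k.\tag{3.4}$$

For $k>k_0$, the choice $r=r_{k_0}$ gives

$$\|\boldsymbol\Delta^k\|_2^2\le e^{k_0}\Big(\frac{\rho\log L}{k_0}\Big)^k\le e^{k_0-2k}\le e^{-k}.\tag{3.5}$$

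*Part (a).* Choose $\rho<1$. The inequality $et\le e^t$ implies $(ey/k)^k\le\rho^ke^{y/\rho}$. By Lemma 2, (3.4) and (3.5),

$$\mathbb E\Big[\mathbb 1_\Omega\,L^{-1/2}\sum_{k>k_1}\|\boldsymbol\Delta^k\|_F\Big]\le C\sum_{k>k_1}\big(\rho^{k/2}+e^{-k/2}\big).$$

This tends to zero as $k_1\to\infty$, uniformly in $L$. In (2.1) we may therefore truncate the Neumann series, and by (R2) we may replace $\hat Y$ by $Y$. Lemma 3 then yields

$$\frac{\hat J^2}L\to\oint\|P+Y\|_F^2+\sum_{k\ge1}\frac{1}{(k+1)!}\oint\operatorname{tr}\big(YM_k(F)Y^*\big).$$

Since $M_k(\tau F)=\tau^kM_k(F)$, Lemma 4 turns this into (3.1).

*Upper bounds in (b).* We have $(ey/k)^k\le e^y$. Thus $\|\boldsymbol\Delta^k\|_2^2\le L^\rho$ for $k\le k_0$. If also $\rho>1$, then

$$\|\boldsymbol\Delta^k\|_F^2\le nL\oint e^{y_k}\le nL^\rho\oint e^{y_k/\rho}.$$

There are $O(\log L)$ such terms, and (3.5) controls the rest. Letting $\rho$ decrease to $s$ and to $\max\{1,s\}$, respectively, proves the two upper bounds.

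*Lower bounds in (b).* The diagonal blocks of the achieved state response are identities. Hence $\hat J^2\ge L\operatorname{tr}Q$ and $\hat J_\infty^2\ge\|Q\|_2$. Since $\hat J\ge\hat J_\infty$, it remains to show that $\hat J_\infty^2\ge L^{\rho-o(1)}$ w.h.p. whenever $0<\rho<s$.

As $F(-\omega)=\overline{F(\omega)}$, we have $\|F\|_2>\rho$ on an arc in $(0,\pi)$. The function $Y$ is nonzero, analytic in the disc and continuous on its closure, so it cannot vanish on this arc. We can therefore choose $\omega_0$ and $v$ as in Lemma 5 with $Y(e^{i\omega_0})v\ne0$.

Take $z_0,v_0$ from that lemma, and define the test signal

$$q(z)=\frac{(I+\hat\delta(z))v_0}{1-z/z_0}.$$

It is a polynomial of degree less than $L$. With $Z=|z_0|^2/(1-|z_0|^2)$, Lemma 2 gives, w.h.p.,

$$\sum_t\|q_t\|^2\le(1+\|\hat\delta\|_\infty)^2Z\le CZ\log L.$$

The operator $\mathbf T(\hat Y)(I+\boldsymbol\Delta)^{-1}$ maps $q$ to the first $L$ coefficients of $\hat Y(z)v_0/(1-z/z_0)$. These are

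$$z_0^{-t}\sum_{p\le t}\hat Y_pz_0^pv_0.$$

If $\eta$ is small, then w.h.p. the inner sum has norm at least $\frac12\|Y(e^{i\omega_0})v\|$ for all $t\ge L/2$. The squared norm of the output is then at least

$$\theta\sum_{L/2\le t<L}|z_0|^{-2t}\ge\frac\theta2ZL^\rho.$$

Hence $\|\mathbf T(\hat Y)(I+\boldsymbol\Delta)^{-1}\|_2^2\ge\theta L^\rho/\log L$. Since $\|\mathbf T(P)\|_2$ is bounded, the proof is complete. ∎

**Remark 1.** Suppose that $A$ is unstable and that data are collected under $u=K_0x+v$, with $A+BK_0$ stable and $v$ replayed. Theorem 2 then holds with $v$ as the input and with

$$P=\begin{bmatrix}Q^{1/2}\\R^{1/2}K_0\end{bmatrix}(I-z(A+BK_0))^{-1},\qquad V=zPB+\begin{bmatrix}0\\R^{1/2}\end{bmatrix}.$$

The proof is unchanged, because $P$ and $V$ are summable and $V(0)$ has full column rank.

### 3.1 Sample Complexity

We first show that the normalization used in [1, Lemma 3] produces regular parameters.

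**Lemma 6.** *If $G$ is deterministic and satisfies (R1), then $\hat G=G(\mathcal H_1(\bar x)G)^{-1}$ is regular, with the same $\phi$ and $F$.*

*Proof.* Replacing $G$ by $G(\mathcal H_1(x)G)^{-1}$, we may assume $\mathcal H_1(x)G=I$. Then $\mathcal H_1(\bar x)G=I+D$, where

$$D=\sum_{i\ge0}A^i\sum_{j>i}\bar w(j-1-i)G_j.$$

Each inner sum has mean square at most $n\operatorname{tr}c_L(0)/L$, so $D=O_{\mathbb P}(L^{-1/2})$. Now $\delta^{\hat G}=\delta^G(I+D)^{-1}$, and $\|\delta^G\|_\infty=O_{\mathbb P}(\sqrt{\log L})$ by Lemma 2. This gives (R2). ∎

**Definition 2.** The input is *white with energy $\mathcal E$* if it vanishes outside $[L,T-2L]$ and its autocorrelation $C_u(h)=\mathcal E^{-1}\sum_tu(t+h)u(t)^\top$ satisfies

$$\sum_{|h|\le3L}\|C_u(h)-\mathbb 1_{h=0}I\|_2\to0.$$

One unit impulse per channel, spaced more than $3L$ apart, is white with $\mathcal E=1$ and $T=O(mL)$. Replacing each impulse by the two sequences of a Golay complementary pair [19], with the same gaps, gives a white input with values in $\{0,\pm1\}$ and $\mathcal E\asymp T\asymp L$.

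For the rest of the paper the input is white, and

$$\frac{\sigma^2L}{N\mathcal E}\to\alpha\in(0,\infty).$$

We extend $u$ by zero and $x$ by the dynamics, so that $x(j)=\sum_{i\ge1}A^{i-1}Bu(j-i)$ for all $j$.

For a summable sequence $(\psi_t)_{t\in\mathbb Z}$ of real $m\times n$ matrices, let $\psi_+=(\psi_t)_{t\ge0}$ and define

$$G(\psi)_j=\frac1{\mathcal E}\sum_{|t|<L}u(j+t)^\top\psi_t.$$

These rows vanish outside $0\le j\le T-L$. We call $\psi$ *admissible* if $\sum_{t\ge1}A^{t-1}B\psi_{-t}=I$, that is, if its past steers the state from $0$ to $I$.

**Lemma 7.** *Let $\psi^L\to\psi$ in $\ell_1$ be deterministic, and let $G=G(\psi^L)$. Then $\mathcal H_1(x)G\to\sum_{t\ge1}A^{t-1}B\psi_{-t}$. Moreover $\mathcal H_L(u)G\to\psi_+$ and $c_L\to c$ in $\ell_1$, with $F=\alpha\,\psi^*\psi$. In particular, (R1) holds if $\psi$ is admissible.*

*Proof.* Direct calculation gives

$$\sum_ju(j+a)G_j=\sum_{|t|<L}C_u(a-t)\psi^L_t,\qquad c_L(h)=\frac{\sigma^2L}{N\mathcal E}\sum_{|t|,|t'|<L}(\psi^L_t)^\top C_u(t-t'-h)\psi^L_{t'}.$$

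For $|a|,|h|<L$, only lags below $3L$ occur. The two $\ell_1$ limits follow, with $c(h)=\alpha\sum_t\psi_{t+h}^\top\psi_t$. The remaining limit follows from the first identity with $a=-i$ and dominated convergence, since $C_u$ is bounded and $A$ is stable. ∎

Let $K$ be the infinite-horizon LQR gain, and assume $K\ne0$. Set $A_K=A+BK$ and $\phi_t=KA_K^t$, and define

$$W=\sum_{t\ge0}A^tBB^\top(A^t)^\top,\qquad\Sigma=\sum_{t\ge0}A_K^t(A_K^t)^\top,\qquad\Lambda=W^{-1}+\sum_{t\ge0}\phi_t^\top\phi_t.$$

Following [1], let $G^\star$ be the minimum-norm solution of the noise-free equations

$$\mathcal H_1(x)G=I,\qquad\mathcal H_L(u)G=(\phi_t)_{t<L}.$$

Finally, let $\psi^\star$ be the minimum-energy input that reaches $I$, followed by the LQR input:

$$\psi^\star_{-t}=B^\top(A^\top)^{t-1}W^{-1}\quad(t\ge1),\qquad\psi^\star_t=\phi_t\quad(t\ge0).$$

**Theorem 3.** *(a) The parameter $G^\star$ satisfies (R1) with $F=\alpha\,\psi^{\star*}\psi^\star$, so that $s=\alpha\|\psi^\star\|_\infty^2$. Also $\mathcal E\,G^{\star\top}G^\star\to\Lambda$.*

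*(b) The infimum of $s$ over all regular parameters with input response $\phi$ is*

$$s_{\min}=\alpha\,\lambda_{\max}(\Lambda\Sigma).$$

*Both statements hold for any stabilizing gain in place of $K$.*

*Proof.* (a) Let $\mathsf H$ stack $\mathcal H_1(x)$ over $\mathcal H_L(u)$. The blocks of $\mathsf H\mathsf H^\top/\mathcal E$ are as follows.

- The input blocks are $C_u(a-b)$.
- The cross blocks are $\sum_{i\ge1}C_u(a+i)(A^{i-1}B)^\top$.
- The state block is $\sum_{i,i'\ge1}A^{i-1}B\,C_u(i'-i)(A^{i'-1}B)^\top$, up to an exponentially small error.

By whiteness and stability, $\mathsf H\mathsf H^\top/\mathcal E-\operatorname{blkdiag}(W,I)\to0$ in the operator norm induced by $\ell_1$. The formula $G^\star=\mathsf H^\top(\mathsf H\mathsf H^\top)^{-1}[I;\phi]$ therefore gives

$$\mathcal E\,G^\star_j=x(j)^\top\Theta+\sum_{t=0}^{L-1}u(j+t)^\top\psi_t^L,$$

with $\Theta\to W^{-1}$ and $\psi^L_+\to\phi$ in $\ell_1$. Set $\psi^L_{-t}=B^\top(A^\top)^{t-1}\Theta$. Then $\psi^L\to\psi^\star$, and

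$$\|G^\star-G(\psi^L)\|_F\le Ce^{-\theta L}/\sqrt{\mathcal E}.$$

This error does not affect the limit of $c_L$, so Lemma 7 applies. The last claim is the identity $c(0)=\alpha\Lambda$.

(b) *Lower bound.* Let $G$ satisfy (R1) with response $\phi$. Fix $\xi_0,\dots,\xi_p\in\mathbb R^n$ with $\sum\|\xi_a\|^2=1$, and set

$$g_j=\sum_aG_{j-a}\xi_a,\qquad x_0=\sum_aA_K^a\xi_a.$$

The block Toeplitz matrix $[c(a-b)]$ has norm at most $s$. Therefore

$$\frac{\sigma^2L}N\sum_jg_j^2=\sum_{a,b}\xi_a^\top c_L(a-b)\xi_b\le s+o(1).$$

By (R1) and the dynamics, $\sum_jx(j+a)G_j\to A_K^a$. It follows that

$$\sum_jx(j)g_j\to x_0,\qquad\sum_ju(j+t)g_j\to\phi_tx_0\quad(t\ge0).$$

For fixed $q$, the Gram matrix of the signals $x(\cdot),u(\cdot),\dots,u(\cdot+q)$, divided by $\mathcal E$, tends to $\operatorname{blkdiag}(W,I)$. Bessel's inequality now gives

$$s\ge\alpha\Big(x_0^\top W^{-1}x_0+\sum_{t\le q}\|\phi_tx_0\|^2\Big).$$

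Let $q\to\infty$, maximize over $\xi$, and let $p\to\infty$. This yields $s\ge\alpha\lambda_{\max}(\Lambda\Sigma)$.

*Upper bound.* The matrix $[W^{-1/2}AW^{1/2},\ W^{-1/2}B]$ has orthonormal rows. Complete it to an orthogonal matrix $O$, and consider

$$\begin{bmatrix}W^{-1/2}\mathsf x_{t+1}\\\nu_t\end{bmatrix}=O\begin{bmatrix}W^{-1/2}\mathsf x_t\\\psi_t\end{bmatrix}.\tag{3.6}$$

This is the system $\mathsf x_{t+1}=A\mathsf x_t+B\psi_t$ with an output $\nu_t$. Multiplying by $O^\top$ gives a stable recursion backward in time, driven by $\nu$. Every summable $\nu$ thus determines a unique summable pair $(\mathsf x,\psi)$, whose values for $t\ge0$ depend only on $\nu_+$. Taking Fourier transforms in (3.6) shows that $\|\psi\|_\infty=\|\nu\|_\infty$.

The trajectory $\mathsf x_t=A_K^t$, $\psi_t=\phi_t$ has output $\nu_t=\nu_0A_K^t$ for $t\ge0$. Summing the energy balance in (3.6) gives $\sum_{t\ge0}\nu_t^\top\nu_t=\Lambda$. Hence the Hankel operator $[\nu_{a+b}]_{a,b\ge0}$ has squared norm $\lambda_{\max}(\Lambda\Sigma)$.

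The Nehari–Page theorem [20] states that the norm of this operator is the least $L_\infty$ norm of a matrix function whose Fourier coefficients for $t\ge0$ are $\nu_t$. Take such a function, with real coefficients by symmetrization. Pass to a Fejér mean of high order, and then restore the coefficients with $t\ge0$. The first step does not increase the norm. The second increases it arbitrarily little, because $\nu_+$ is summable.

We obtain a summable extension $\nu$. The corresponding $\psi$ has $\psi_+=\phi$, and it is admissible because $\mathsf x_0=I$. Its squared norm $\|\psi\|_\infty^2$ is arbitrarily close to $\lambda_{\max}(\Lambda\Sigma)$. Lemmas 6 and 7 complete the proof. ∎

For the LQR gain, $J^{\star2}/L\to\oint\|P+Y\|_F^2$. Combining Theorems 2 and 3 therefore gives the sample complexity.

**Corollary 1.** *Let*

$$N_c=\sigma^2L\,\|G^\star\Sigma^{1/2}\|_2^2,$$

*so that $N_c/N\to s_{\min}$. Consider regular parameters with the LQR input response.*

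1. *If $s_{\min}<1$, then $\hat J/J^\star$ has a finite limit for some such parameter.*
2. *If $s_{\min}>1$, then for every such parameter, w.h.p. $\hat J/J^\star\ge L^{(s_{\min}-1)/2-o(1)}$.*
3. *For $\hat G=G^\star(\mathcal H_1(\bar x)G^\star)^{-1}$, the transition is at $\alpha\|\psi^\star\|_\infty^2=1$. For small $\alpha$,*

$$\frac{\hat J-J^\star}{J^\star}\to\frac\alpha4\cdot\frac{\oint\|Y\|_F^2\|\psi^\star\|_F^2}{\oint\|P+Y\|_F^2}+O(\alpha^2).$$

*Proof.* Only the expansion remains to be checked. It follows from (3.1), since $M_1(F)=(\operatorname{tr}F)I$. ∎

The parameter in item 3 is the time-invariant form of the comparison point used in the proof of [1, Theorem 5]. That proof bounds its sub-optimality at the rate $N^{-1/2}$. Its true rate in this limit is $N^{-1}$.

### 3.2 A Data-Driven Formulation

The parameters above are defined using $(A,B)$. We now compute one from the data alone.

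Neither program in [1] is suitable in this regime. The robust program requires $\sqrt L\|\mathcal H_L(\bar w)\|_2\|\hat{\mathcal G}\|_2<1$. W.h.p. $\|\mathcal H_L(\bar w)\|_2\ge\theta\sigma\sqrt{T/N}$, while

$$\|\hat{\mathcal G}\|_2^{-1}\le\|\mathcal H_1(\bar x)\|_2=O_{\mathbb P}\big(\sqrt{\mathcal E}+\sigma\sqrt{T/N}\big)=O_{\mathbb P}\big(\sigma\sqrt{T/N}\big).$$

It is therefore infeasible w.h.p. The nominal program returns $\hat{\mathcal K}=0$ whenever the stacked noisy Hankel matrix has full row rank, because $\hat{\mathbf\Phi}_x=I$, $\hat{\mathbf\Phi}_u=0$ is then feasible. The analogous failure for one-step data is analyzed in [21].

We instead restrict the nominal program to a span of lagged inputs, borrowing the instrumental-variable idea of [22]. Fix $\ell\ge n$ and solve

$$\min_{\psi\text{ supported in }[-\ell,\ell]}\left\|\begin{bmatrix}(I_L\otimes Q^{1/2})\hat{\mathbf\Phi}_x\\(I_L\otimes R^{1/2})\hat{\mathbf\Phi}_u\end{bmatrix}\right\|_F\quad\text{subject to}\quad\hat G=G(\psi)\in\Gamma(\bar x).\tag{3.7}$$

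This is an equality-constrained least-squares problem. The same data are used to choose $\hat G$ and to build the controller.

**Theorem 4.** *The solution of (3.7) is regular, with input response $\psi^\alpha_+$ and $F=\alpha\,\psi^{\alpha*}\psi^\alpha$. Here $\psi^\alpha$ is the unique admissible minimizer, supported in $[-\ell,\ell]$, of*

$$\oint\|P+V\psi_+\|_F^2+\frac\alpha2\oint\|P\|_F^2\|\psi\|_F^2.\tag{3.8}$$

*For all sufficiently small $\alpha$, its cost per step converges to (3.1). For every $\alpha>\lambda_{\min}(W)$, with at most one exception, its cost per step is $L^{s-1+o(1)}$, with $s\ge\alpha/\lambda_{\min}(W)>1$.*

*Proof.* On the constraint set, the squared objective divided by $L$ is

$$\frac1L\big\|\mathbf T\big(P+V\,\mathcal H_L(u)G(\psi)+P\delta^{G(\psi)}\big)\big\|_F^2.$$

This is a quadratic polynomial in finitely many variables. By Lemmas 3 and 7, its coefficients lie within $O_{\mathbb P}(L^{-1/2})$ of their means, and its mean tends to (3.8). The limit is strongly convex, because $\|P\|_F$ is bounded below on the unit circle.

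By the bound on $D$ in Lemma 6, the constraint map $\psi\mapsto\mathcal H_1(\bar x)G(\psi)$ also lies within $O_{\mathbb P}(L^{-1/2})$ of its mean. This mean tends to $\psi\mapsto\sum_{t=1}^\ell A^{t-1}B\psi_{-t}$, which is onto by controllability.

The limiting KKT matrix is therefore invertible. It follows that the solution is $\hat\psi=\psi^L+O_{\mathbb P}(L^{-1/2})$, with deterministic $\psi^L\to\psi^\alpha$. Lemma 7 gives (R1) for $G(\psi^L)$. Applying Lemma 2 to each element of a basis gives

$$\|\delta^{G(\hat\psi)}-\delta^{G(\psi^L)}\|_\infty=O_{\mathbb P}\big(\sqrt{\log L/L}\big),$$

and (R2) follows.

Comparing $\psi^\alpha$ with an admissible minimizer of the first term of (3.8) shows that $\psi^\alpha$ is bounded in $\alpha$. Thus $s<1$ for small $\alpha$. On the other hand, admissibility forces $\sum_{t\ge1}\psi_{-t}^\top\psi_{-t}\succeq W^{-1}$, so $s\ge\alpha/\lambda_{\min}(W)$.

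To apply Theorem 2(b), we need $\psi^\alpha_+\neq0$. If $\psi^\alpha_+=0$, then the past of $\psi^\alpha$ minimizes the second term of (3.8) alone, and so does not depend on $\alpha$. Stationarity in $\psi_0$ then reads

$$2B^\top SA+\alpha Z_1=0,\qquad S=\sum_{t\ge0}(A^t)^\top QA^t,$$

for a fixed matrix $Z_1$. If $B^\top SA$ were zero, $S$ would solve the Riccati equation with zero gain, contrary to $K\ne0$. The equation therefore holds for at most one $\alpha$. ∎

## 4 Examples

We evaluate the formulas for the scalar system $A=a$, $B=1$, with $0<|a|<1$. These are exact calculations, and we report no simulations.

For a nonzero gain with stable closed-loop pole $b$,

$$\psi^\star(z)=\frac{1-az}{z-a}\cdot\frac{1-ab}{1-bz},$$

and the first factor has modulus one on the unit circle.

**Deadbeat control:** If $b=0$, then $F\equiv\alpha$. For the normalized minimum-norm parameter and $\alpha<1$,

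$$\frac{\hat J^2}L\to Q+a^2R+a^2\Big(\frac Q{1-a^2}+R\Big)\Big(\frac1\alpha\log\frac1{1-\alpha}-1\Big).$$

With a unit impulse as the input, the transition is at $N=\sigma^2L$. At $N=2\sigma^2L$, the cost per step is bounded while the closed-loop gain is $L^{1/4+o(1)}$. At $N=\sigma^2L/2$, the cost per step is $L^{1+o(1)}$.

**The minimum-norm parameter is not the best one:** For general $b$,

$$s(G^\star)=\alpha\frac{(1-ab)^2}{(1-|b|)^2},\qquad s_{\min}=\alpha\frac{(1-ab)^2}{(1-b^2)^2}.$$

The ratio is $(1+|b|)^2$. For a slow closed loop, $G^\star$ needs almost four times as many trajectories as another parameter with the same limiting noise-free responses.

## 5 Conclusion & Discussion

Data-driven SLS keeps a bounded LQG cost per step well after its small-gain certificate is lost, and then fails at a sharp threshold. We computed the cost below the threshold, the growth exponent above it, and the best threshold among regular parameters with a given input response. LQG and $\mathcal H_\infty$ performance separate in this regime: the former survives for $s<1$, while the latter diverges for every $s>0$.

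The results are asymptotic. They assume Gaussian noise, a stable or prestabilized plant, and one regular block repeated along the diagonal. They concern the controller $\hat{\mathcal K}$ run over its full horizon, and not its receding-horizon implementation. The threshold is a property of this parameterization and is not an information-theoretic limit, since a design that estimates $(A,B)$ does not accumulate $L$ noisy coefficients.

We leave open whether time-varying blocks can lower the threshold, and what the limit law of the cost is above it.
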